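# Classifying the State Diagrams of Dual Families of Convex Programs in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed proper convex bifunction generates a family of dual pairs of programs, indexed by a perturbation $u$ of the constraints and a linear perturbation $v$ of the objective. Each pair is in one of eleven duality states, so the bifunction labels the $(u,v)$-space with the numbers $1,\dots,11$. We determine exactly which labellings of $\mathbb R^m\times\mathbb R^n$ arise. For semialgebraic labellings the answer consists of a few convexity rules. In general a Borel condition must be added.

For linear programs over closed convex cones, with the cone and operator free to be chosen, we determine all finite tables of states obtainable from right-hand sides and objectives satisfying given linear relations. The four programs with data $(\pm b,\pm c)$ have exactly 141 joint states, and the 93 compound states of Rom and Kortanek are recovered from these. An example shows that linear families obey a further law which no finite table detects.

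All spaces are real and finite dimensional.

## 1. Introduction

This paper studies how the duality states of different members of one family of convex programs constrain each other. Call a program CONS if it is consistent, WINC if it is inconsistent but asymptotically consistent, and SINC if it is strongly inconsistent. The eleven states of a convex program (P) and its dual (P\*), numbered as in Kortanek [4], can then be arranged as follows.

| | (P) CONS | (P) WINC | (P) SINC |
|---|---|---|---|
| **(P\*) CONS** | 1 | 2 or 3 | 4 |
| **(P\*) WINC** | 5 or 7 | 11 | 6 |
| **(P\*) SINC** | 8 | 9 | 10 |

*Table 0*

In states 2 and 5 the consistent program has a finite value, so the duality gap is infinite. In states 3 and 7 the consistent program is unbounded.

The table concerns one pair of programs. But the pair is introduced in [4] as a member of a *dual family*, and every member has a state.

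**Example 1.** Minimize $-vx$ subject to $ux\ge1$, $x\ge0$, where $u,v$ are real parameters. For $u>0$ the state is 1 or 8, and for $u<0$ it is 4 or 10. On the line $u=0$ it is 3, 2 or 9 according as $v<0$, $v=0$ or $v>0$.

We call such a labelling of the parameter space a *state diagram*, and ask: **which labellings are state diagrams?**

Theorem 1 gives the answer for every closed proper convex bifunction on $\mathbb R^m\times\mathbb R^n$. The two domains of consistency may be any nonempty convex $F_\sigma$ sets. State 2 is then governed by the faces of the dual domain, and state 5 by those of the primal domain. These two states can be placed independently of one another.

For linear programs over cones, homogeneity imposes extra relations. Theorem 2 lists all relations among finitely many members of a linear family. The classification by negative homogeneous derivants is the special case that compares $(b,c)$ with $(-b,-c)$. Theorem 3 exhibits a homogeneous diagram of convex programs which no linear family realizes, although each finite part of it is realized by one.

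The eleven states are due to Ben-Israel, Charnes and Kortanek [1], building on Duffin [2]. Compound states appear in [3] and [4], and the count of 93 is credited in [4] to Rom [10]. The closest result on whole families is Rockafellar's structure theory of closed saddle functions [8, §§33–34], which contains our necessary condition (i). Later work treats certificates of weak infeasibility [5], identification of the status of one program [6], and systems that behave badly for some objective [7]. We know of no earlier converse theorem for diagrams or for general finite tables.

## 2. Dual Families and Their State Diagrams

Let $g$ be a closed proper convex function on $\mathbb R^m\times\mathbb R^n$, the graph function of a bifunction. The member $(u,v)$ of its dual family is the pair of programs given by $(w,x)\mapsto g(u+w,x)-\langle x,v\rangle$. Its primal and dual values are
$$p(u,v)=\inf_x\,[g(u,x)-\langle x,v\rangle],\qquad d(u,v)=\sup_y\,[\langle u,y\rangle-g^*(y,v)].$$
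The *domains* of the family are
$$U=\{u: g(u,\cdot)\not\equiv+\infty\},\qquad V=\{v: g^*(\cdot,v)\not\equiv+\infty\}.$$
They are projections of closed epigraphs, and hence are nonempty convex $F_\sigma$ sets. The primal program is CONS, WINC or SINC according as $u\in U$, $u\in\operatorname{cl}U\setminus U$ or $u\notin\operatorname{cl}U$. The same holds for the dual program and $V$.

We use the following facts from [8, §§30, 33], the second being Corollary 33.2.1 there.

**(F1)** The function $p$ is convex in $u$, and $d$ is concave in $v$. For $v\in V$, $d(\cdot,v)$ is closed, proper and convex, and is the closure of $p(\cdot,v)$. For $u\in U$, $p(u,\cdot)$ is closed, proper and concave, and is the closure of $d(u,\cdot)$.

**(F2)** If $u\in\operatorname{ri}U$ or $v\in\operatorname{ri}V$, then $p(u,v)=d(u,v)$.

The *state diagram* of $g$ assigns to $(u,v)$ the state of that member.

A labelling $\sigma:\mathbb R^m\times\mathbb R^n\to\{1,\dots,11\}$ has *product form* if it follows Table 0, in the way just described, for some nonempty convex $F_\sigma$ sets $U,V$. Such a labelling is determined by $U$, $V$ and the sets
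$$U_v=U\cup\{u:\sigma(u,v)=2\}\quad(v\in V),\qquad V_u=V\cup\{v:\sigma(u,v)=5\}\quad(u\in U).$$
They satisfy $U\subset U_v\subset\operatorname{cl}U$ and $V\subset V_u\subset\operatorname{cl}V$. For the diagram of $g$,
$$U_v=\{u:d(u,v)<+\infty\},\qquad V_u=\{v:p(u,v)>-\infty\}.\tag{1}$$

For $v,v'\in V$ write $v'\preceq v$ if $v+\varepsilon(v-v')\in V$ for some $\varepsilon>0$. The set $\{v':v'\preceq v\}$ is the face of $V$ having $v$ in its relative interior, so $\preceq$ is transitive. If $V$ is a cone, the condition says that $v-\varepsilon v'\in V$ for some $\varepsilon>0$. We use the same notation on $U$, and write $\partial U=\operatorname{cl}U\setminus\operatorname{ri}U$.

## 3. Determining the Permissible Diagrams

Consider the following conditions on a labelling of product form.

**(i)** Each $U_v$ is convex, and $U_v=U$ for $v\in\operatorname{ri}V$.

**(ii)** If $v'\preceq v$, then $U_v\subset U_{v'}$.

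**(iii)** There are compact convex sets $C_1(v)\subset C_2(v)\subset\cdots$, possibly empty, with union $U_v$, such that for every $k$:

- $C_k(v)\subset C_k(v')$ whenever $v'\preceq v$;
- $\{v\in V:C_k(v)\subset O\}$ is $F_\sigma$ for every open half-space $O$.

Conditions (i\*), (ii\*), (iii\*) are the corresponding statements for the sets $V_u$.

*Remark.* The last clause of (iii) extends to every open set $O$. Indeed, a compact convex subset of $O$ lies in a finite intersection of rational open half-spaces that is itself contained in $O$.

**PROPOSITION 1.** *Every state diagram satisfies (i)–(iii) and (i\*)–(iii\*).*

*Proof.* Replacing $g$ by $g^*$ interchanges the two sides, so we treat (i)–(iii). Condition (i) follows from (1), (F1) and (F2).

If $v'\preceq v$, write $v=\lambda v'+(1-\lambda)v''$ with $v''\in V$ and $0<\lambda<1$. Then
$$d(u,v)\ge\lambda d(u,v')+(1-\lambda)d(u,v'')$$
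and $d(u,v'')>-\infty$. This gives (ii).

For (iii), put
$$C_k(v)=\{u:\ |u|\le k,\ \ d(u,v')\le k(1+|v'|)\text{ for all }v'\preceq v\}.$$
These are compact convex subsets of $U_v$, with the required monotonicity in $k$ and $v$. If $u\in U_v$, then by (ii) the function $d(u,\cdot)$ is finite and concave on the face $\{v':v'\preceq v\}$. It therefore has an affine majorant there, and $u\in C_k(v)$ for large $k$.

Now let $O$ be open and put $Q=\{u:|u|\le k\}\setminus O$. By compactness, $C_k(v)\subset O$ exactly when $Q$ is covered by finitely many sets
$$\{u:\langle u,y_i\rangle-t_i>k(1+|v_i|)\},\qquad i=1,\dots,r,$$
where $g^*(y_i,v_i)\le t_i$ and $v+\varepsilon_i(v-v_i)\in V$ for some $\varepsilon_i>0$.

Covering $Q$ is an open condition on these data. For fixed $r$, the admissible tuples $(v,(y_i,t_i,v_i,\varepsilon_i)_{i\le r})$ with $v\in V$ thus form an $F_\sigma$, hence $\sigma$-compact, subset of a Euclidean space. Project onto $v$ and take the union over $r$. QED.

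A labelling is *semialgebraic* if the set carrying each label is semialgebraic.

**PROPOSITION 2.** *For a semialgebraic labelling of product form, (i) and (ii) imply (iii).*

*Proof.* Let $\Pi(v)$ be the orthogonal projector onto the subspace
$$\{w:v\pm\varepsilon w\in V\text{ for some }\varepsilon>0\}.$$
For $v,v'\in V$, we have $v'\preceq v$ exactly when $\Pi(v)(v'-v)=v'-v$.

By the Tarski–Seidenberg theorem, the set $Z=\{(u,v,\Pi(v)):v\in V,\ u\in U_v\}$ is semialgebraic. It is therefore an increasing union of compact sets $Z_k$. For $v'\in V$ put
$$C_k(v')=\operatorname{conv}\{u:\ (u,v,\Pi)\in Z_k\text{ and }\Pi(v'-v)=v'-v\text{ for some }v,\Pi\}.$$
This set is compact, and it lies in $U_{v'}$ by (i) and (ii). Taking $v=v'$ shows that the union over $k$ is $U_{v'}$. Monotonicity in $v'$ follows from the transitivity of $\preceq$.

Finally, let $O$ be an open half-space. Since $Z_k$ is compact, $\{v':C_k(v')\not\subset O\}$ is relatively closed in $V$. Its complement in $V$ is $F_\sigma$. QED.

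## 4. The Classification Theorem for State Diagrams

**THEOREM 1.** *A labelling of $\mathbb R^m\times\mathbb R^n$ is the state diagram of a closed proper convex bifunction if and only if it has product form and satisfies (i)–(iii) and (i\*)–(iii\*). For a semialgebraic labelling, (iii) and (iii\*) may be omitted.*

Necessity and the last sentence follow from Section 3. The bifunction is constructed in Appendix 1. We do not claim that it is semialgebraic when the labelling is.

**COROLLARY 1.** *Exactly 14 subsets of $\{1,\dots,11\}$ occur as the set of all states of a diagram. Each occurs with $m=n=1$. In particular, one convex function of two real variables displays all eleven states.*

*Proof.* A domain is the whole space, a closed proper subset, or not closed. In the last case its closure is a proper subset. The nine resulting combinations determine which cells of Table 0 are met.

By (i), state 3 occurs whenever $U$ is not closed. State 2 requires in addition that $V\ne\mathbb R^n$. Similar statements hold for states 7 and 5. Thus six combinations allow one set of states, two allow two sets, and one allows four.

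To realize these 14 distinct sets, choose $U$ and $V$ among $\mathbb R$, $[0,1]$ and $(0,1]$. Put $U_v=U$ and $V_u=V$, except that $U_1=\operatorname{cl}U$ if state 2 is wanted and $V_1=\operatorname{cl}V$ if state 5 is wanted. Apply Theorem 1. QED.

The next result shows that (iii) cannot be omitted in general.

**COROLLARY 2.** *Let $U=(0,1]$, let $V$ be the closed unit disc, and let $Z$ be a subset of the unit circle. There is a diagram with these domains and with $\{v:\sigma(0,v)=2\}=Z$ if and only if $Z$ is a countable union of $G_\delta$ sets.*

*Proof.* Given (iii), $Z$ is the union of the $G_\delta$ sets $\{v\in V:C_k(v)\not\subset(0,\infty)\}$.

Conversely, write $Z$ as an increasing union of $G_\delta$ sets $Z_k$. Put $C_k(v)=[0,1]$ for $v\in Z_k$, and $C_k(v)=[1/k,1]$ otherwise. Put $V_u=V$. Since the points of the circle are extreme in $V$, all the conditions hold. QED.

## 5. Compound States of Linear Programs over Cones

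### 5.1 Classification of Finite Tables

A *linear family* consists of a closed convex cone $K$, a linear operator $A$, and linear maps $b(u)$, $c(v)$. Its programs are
$$\inf\{\langle c(v),x\rangle:Ax=b(u),\ x\in K\},\qquad \sup\{\langle b(u),y\rangle:c(v)-A^Ty\in K^*\}.$$
Their values are again denoted by $p$ and $d$. States are taken with respect to arbitrary perturbations of $b$ and $c$, as in [1].

Let $U$ and $\bar U$ be the inverse images under $b$ of $AK$ and its closure. Let $V$ and $\bar V$ be the inverse images under $c$ of $K^*+\operatorname{range}A^T$ and its closure. Define $U_v$ and $V_u$ by (1). All these sets are convex cones, and together they determine the states. We have $U\subset U_v\subset\bar U$ and $V\subset V_u\subset\bar V$. The bipolar theorem gives
$$U_0=\bar U,\qquad V_0=\bar V.\tag{2}$$
On $V$, the function $d(u,\cdot)$ is superadditive and positively homogeneous.

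Let $S\subset\mathbb R^m$ and $T\subset\mathbb R^n$ be finite and nonempty. A table $\tau:S\times T\to\{1,\dots,11\}$ has *product form* if it follows Table 0 for some sets $S^0\subset S^1\subset S$ and $T^0\subset T^1\subset T$. Here the superscript 0 marks the CONS parameters, and 1 marks those that are CONS or WINC. Put
$$S_v=S^0\cup\{u:\tau(u,v)=2\}\quad(v\in T^0),\qquad T_u=T^0\cup\{v:\tau(u,v)=5\}\quad(u\in S^0).$$
Call $S'\subset S$ *saturated* if $S\cap\operatorname{cone}S'=S'$. Here cone denotes the generated convex cone, including 0.

**THEOREM 2.** *A table $\tau$ is the restriction to $S\times T$ of the states of some linear family if and only if it has product form and satisfies the following rules, together with their counterparts with the two sides interchanged.*

*(a) The sets $S^0$, $S^1$ and $S_v$, for $v\in T^0$, are saturated.*

*(b) If $v,v'\in T^0$ and $v-\varepsilon v'\in\operatorname{cone}T^0$ for some $\varepsilon>0$, then $S_v\subset S_{v'}$.*

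*(c) If $v\in T^0$ and $-v\in\operatorname{cone}T^0$, then $S_v=S^1$.*

The proof is given in Appendix 2.

### 5.2 Sign Changes and Negative Homogeneous Derivants

**COROLLARY 3.** *As $K,A,b,c$ vary, the four dual pairs with data $(\pm b,\pm c)$ take exactly 141 of the $11^4$ conceivable joint states.*

*Proof.* Take $S=T=\{1,-1\}\subset\mathbb R$. Every subset is saturated, so the consistency types of $b,-b,c,-c$ are arbitrary.

If both dual programs are CONS, rule (c) forces state 2 rather than 3, and (b) then holds. If exactly one is CONS, the choice between 2 and 3 is free for every WINC primal program. States 5 and 7 behave symmetrically.

On either side, four ordered pairs of types contain exactly one CONS. They contain $0,0,1,1$ entries WINC, so the sum of $2^{\#\mathrm{WINC}}$ over them is 6. The other five pairs contain $0,0,1,1,2$ such entries, and the sum is 10. The total is
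$$5\cdot5+2\cdot4\cdot10+6\cdot6=141.$$
QED.

The negative homogeneous derivant of a linear program is the system $Ax=0$, $\langle c,x\rangle\ge1$, $x\in K$. By Duffin's results ([2]; see [4, Theorems 3 and 4]), it is SINC, WINC or CONS according as the dual program with $-c$ is CONS, WINC or SINC. The dual derivant is related to $-b$ in the same way.

A compound state therefore records the state at $(b,c)$ and the types of $-b$ and $-c$. Of these 99 combinations, the proof above excludes only state 3 with $-c$ CONS and state 7 with $-b$ CONS. Each exclusion removes three, which leaves Rom's 93.

## 6. Homogeneous Diagrams and Linear Families

Call a state diagram *homogeneous* if $U$, $V$ and all the sets $U_v$, $V_u$ are cones containing 0, and if $U_0=\operatorname{cl}U$ and $V_0=\operatorname{cl}V$. By (i), (ii) and their counterparts, every finite table taken from such a diagram satisfies the rules of Theorem 2. The linearization of [4, §3] often realizes the entire diagram.

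**PROPOSITION 3.** *A homogeneous diagram whose domains are nonzero and have closures containing no line is realized by a linear family.*

*Proof.* Choose coordinates $u=(u',\theta)$ and $v=(v',\eta)$ with $\theta>0$ on $\operatorname{cl}U\setminus\{0\}$ and $\eta>0$ on $\operatorname{cl}V\setminus\{0\}$. The slice $\theta=\eta=1$ satisfies the conditions of Theorem 1; for (iii), slice the sets $C_k(v)$ and use the Remark. It is thus the diagram of some $g$, whose domains $U',V'$ are bounded.

Let $K$ be the closed cone generated by $\{(w,1,x,\xi):\xi\ge g(w,x)\}$. Minimize $\eta\xi-\langle v',x\rangle$ over $K$, with the first two components fixed at $(u',\theta)$. Points of $K$ with second component 0 have $w=0$, since $U'$ is bounded. Hence the primal domain is $U$.

Multipliers $(y,y_0)$ are dual feasible when
$$\langle y,w\rangle+y_0+\langle v',x\rangle\le\eta\xi\quad\text{on }\operatorname{epi}g.$$
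For $\eta>0$ this says $g^*(y/\eta,v'/\eta)\le-y_0/\eta$, and for $\eta<0$ it is impossible. For $\eta=0$, positive multiples of the left side can be added to any affine minorant of $g$. Boundedness of $V'$ then forces $v'=0$. Hence the dual domain is $V$.

The map $b$ is onto, and $c$ is onto modulo $\operatorname{range}A^T$, so $\bar U=\operatorname{cl}U$ and $\bar V=\operatorname{cl}V$. For $\theta,\eta>0$ the two values are $\theta\eta$ times those of $g$ at $(u'/\theta,v'/\eta)$. The cases $u=0$ and $v=0$ follow from (2). QED.

The hypothesis on lines cannot be dropped.

**THEOREM 3.** *There is a homogeneous semialgebraic state diagram on $\mathbb R^3\times\mathbb R^8$ which no linear family realizes, although each of its finite tables is realized by a linear family.*

*Proof.* Let $e_i,f_i$, with $i$ taken modulo 4, be a basis of $\mathbb R^8$. Put
$$h_i=-e_i-e_{i+1},\qquad v_i=f_i+f_{i+1}.$$
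Let $V$ be the convex cone generated by the $h_i$ and all vectors $f_i+te_i$ with $t\ge0$. It is semialgebraic. For every $t\ge0$,
$$v_i=(f_i+te_i)+(f_{i+1}+te_{i+1})+th_i.\tag{3}$$
In $\mathbb R^3$ put
$$U=\{u:u_3>0\}\cup\{0\},\qquad Q=\{u:u_1>0,\ u_2>0,\ u_3=0\}\cup\{0\}.$$
Define
$$U_v=U+\sum_{i:\ v\preceq v_i}(-1)^iQ,\qquad V_0=\operatorname{cl}V,\qquad V_u=V\ \ (u\ne0).$$

The $f_{i+2}$-coordinate shows that $v_i\in\partial V$, so $U_v=U$ on $\operatorname{ri}V$. Also $U_0=U+Q-Q=\operatorname{cl}U$. The remaining parts of (i), (ii), (i\*) and (ii\*) are immediate. By Theorem 1 these data form a state diagram. It is homogeneous, so Theorem 2 realizes its finite tables.

A point of $V$ with zero $f_i$-coordinate has nonpositive $e_i$-coordinate. Hence neither $v_1-\varepsilon h_2$ nor $v_3-\varepsilon h_2$ belongs to $V$ for $\varepsilon>0$. It follows that $U_{h_2}\subset U+Q$, and so
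$$(1,0,0)\notin U_{h_2}.\tag{4}$$

Suppose that a linear family realizes the diagram. Let $u\in Q$, so that every $d((-1)^iu,v_i)$ is finite. Apply superadditivity of $d((-1)^iu,\cdot)$ to (3) and sum over $i$. Each vector $w=f_j+te_j$ occurs once with $u$ and once with $-u$, and $d(u,w)+d(-u,w)\ge0$. Therefore
$$\sum_i d((-1)^iu,v_i)\ \ge\ t\sum_i d((-1)^iu,h_i)\qquad\text{for all }t>0.$$

The sum on the right is thus nonpositive on $Q$. By lower semicontinuity it is nonpositive on $\operatorname{cl}Q$. None of its terms is $-\infty$, so $d(u,h_2)$ is finite on $\operatorname{cl}Q$. This contradicts (4). QED.

We leave open which homogeneous diagrams are linear when the closures of their domains contain lines.

## Appendix 1. Construction of a Bifunction with a Given Diagram

We use the following result [9, Corollary 3.47].

**(F3)** If $f$ is proper and lower semicontinuous on a Euclidean space, and $f(x)/|x|\to\infty$ as $|x|\to\infty$, then $\operatorname{conv}f$ is closed and proper, with domain $\operatorname{conv}(\operatorname{dom}f)$.

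Let a labelling satisfy the conditions of Theorem 1.

**Step 1. Functions with domains $U_v$.** Write $U$ as an increasing union of nonempty compact sets $D_k$. With $\min\emptyset=+\infty$, put
$$f_v(u)=|u|^2+\min\{k:u\in D_k\cup C_k(v)\},\qquad F_v=\operatorname{conv}f_v.$$
Define $\varphi$ in the same way as $F_v$, using $D_k$ alone. By (F3), $F_v$ and $\varphi$ are closed proper convex functions with domains $U_v$ and $U$. Moreover,
$$0\le F_v\le\varphi,\qquad F_{v'}\le F_v\ \text{ if }v'\preceq v.\tag{5}$$
In particular, $F_v$ is the same function for all $v\in\operatorname{ri}V$.

**Step 2. A countable description.** For an affine function $\alpha$ with rational coefficients, let $E_\alpha=\{v\in V:\alpha<f_v\text{ everywhere}\}$. Membership means that
$$D_k\cup C_k(v)\subset\{u:\alpha(u)-|u|^2<k\}\quad\text{for all }k.$$
The set on the right is open, and is the whole space for large $k$. So $E_\alpha$ is $F_\sigma$ by the Remark.

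We claim that $F_v=\sup\{\alpha:v\in E_\alpha\}$. Each such $\alpha$ is at most $F_v$. Conversely, let $\alpha_0\le F_v$ be affine and let $\varepsilon>0$. Since $f_v\ge\max(\alpha_0,|\cdot|^2)$, the function $f_v-\alpha_0+\varepsilon$ is at least a positive multiple of $1+|u|$. Hence all affine functions with coefficients close to those of $\alpha_0-\varepsilon$ lie strictly below $f_v$. This proves the claim.

Decompose each $E_\alpha$ into countably many compact sets. We obtain affine functions $\alpha_j\le\varphi$ and nonempty compact sets $B_j$, $j=1,2,\dots$, with union $V$, such that
$$F_v=\sup\{\alpha_j:v\in B_j\}\qquad(v\in V).\tag{6}$$

**Step 3. A saddle function for one side.** On $\operatorname{cl}U$ put $\delta(u)=\min(1,\operatorname{dist}(u,\partial U))$, with $\delta=1$ if $\partial U$ is empty. This function is continuous and concave, positive on $\operatorname{ri}U$, and zero on $\partial U$.

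Let $M_j\ge1$ bound $|\alpha_j(0)|$, $|\nabla\alpha_j|$ and the norms of the points of $B_j$. For $u\in\operatorname{cl}U$ and $v\in\mathbb R^n$ define
$$k_j(u)=\alpha_j(u)-jM_j\delta(u),$$
$$R(u,v)=\sup\Big\{\sum_i\lambda_ik_{j_i}(u):\ v=\sum_i\lambda_iv_i,\ \ v_i\in B_{j_i}\Big\}.$$
The supremum is over finite convex combinations with positive weights, and $\sup\emptyset=-\infty$. It has three properties.

*(R1) For $v\in V$, the function $R(\cdot,v)$, extended by $+\infty$ off $\operatorname{cl}U$, is closed, proper, convex, and finite on $U$.*

Indeed, it is a nonempty supremum of continuous convex functions on $\operatorname{cl}U$, all at most $\varphi$.

*(R2) For $u\in\operatorname{ri}U$, the function $R(u,\cdot)$ is closed, proper and concave, with domain $V$.*

To see this, put $h(v)=\inf\{-k_j(u):v\in B_j\}$. We have
$$-k_j(u)\ge M_j\,(j\delta(u)-1-|u|).$$
So $h$ is bounded below, and its sublevel sets are finite unions of the sets $B_j$. Since $|v|\le M_j$ on $B_j$, also $h(v)/|v|\to\infty$. Apply (F3) to $R(u,\cdot)=-\operatorname{conv}h$.

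*(R3) For $u\in\partial U$ and $v\in V$, we have $R(u,v)=F_v(u)$.*

Here $k_j(u)=\alpha_j(u)$, so (6) gives $R(u,v)\ge F_v(u)$. In any admissible combination $v_i\preceq v$. Thus $\alpha_{j_i}(u)\le F_{v_i}(u)\le F_v(u)$ by (5), which gives the reverse inequality.

Now repeat Steps 1–3 with the sides interchanged. This gives functions $F'_u$ with domains $V_u$, and a function $R'(u,v)$ with these properties:

- For $u\in U$, $R'(u,\cdot)$ is closed, proper and convex, finite on $V$, and $+\infty$ off $\operatorname{cl}V$.
- For $v\in\operatorname{ri}V$, $R'(\cdot,v)$ is closed, proper and concave, with domain $U$.
- For $v\in\partial V$ and $u\in U$, $R'(u,v)=F'_u(v)$.

**Step 4. Joining the two sides.** Put $L=R-R'$ wherever $u\in\operatorname{ri}U$ or $v\in\operatorname{ri}V$. For $u\in\operatorname{ri}U$, $L(u,\cdot)$ is closed, proper and concave with domain $V$. For $v\in\operatorname{ri}V$, $L(\cdot,v)$ is closed, proper and convex with domain $U$.

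By (R3) and the observation after (5), applied on each side, there are finite numbers $\gamma(v)$ and $\gamma'(u)$ such that
$$L(u,v)=R(u,v)-\gamma(v)\qquad(u\in\operatorname{ri}U,\ v\in V\cap\partial V),\tag{7}$$
$$L(u,v)=\gamma'(u)-R'(u,v)\qquad(u\in U\cap\partial U,\ v\in\operatorname{ri}V).\tag{8}$$

Define
$$G(y,v)=\sup_{u\in\operatorname{ri}U}[\langle u,y\rangle-L(u,v)].$$
This is a supremum of closed proper convex functions. If $v\notin V$, then $G(\cdot,v)\equiv+\infty$. If $v\in V$, then $L(\cdot,v)$ is finite and convex on $\operatorname{ri}U$, so it has an affine minorant there and $G(\cdot,v)\not\equiv+\infty$.

Hence $g=G^*$ is closed, proper and convex, $g^*=G$, and the dual domain of $g$ is $V$. For $v\in V$, its dual value $d(\cdot,v)$ is the closure of the restriction of $L(\cdot,v)$ to $\operatorname{ri}U$.

A closed proper convex function is determined by its values on the relative interior of its domain. We use this three times.

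1. For $v\in\operatorname{ri}V$ we get $d(\cdot,v)=L(\cdot,v)$, whose domain is $U=U_v$. By (F2), the primal domain of $g$ is $U$.
2. For $v\in V\cap\partial V$, (7) gives $d(\cdot,v)=R(\cdot,v)-\gamma(v)$. By (R1) and (R3) its domain is $U_v$.
3. For $u\in U\cap\partial U$, (F2) and (8) give $p(u,\cdot)=\gamma'(u)-R'(u,\cdot)$ on $\operatorname{ri}V$, and hence everywhere. Its domain is $V_u$.

Finally, for $u\in\operatorname{ri}U$ the domain of $p(u,\cdot)$ is $V=V_u$, by (F2) and (i\*). By (1), $g$ has the prescribed diagram. QED.

## Appendix 2. Proof of the Classification of Finite Tables

**The impossible tables.** Rule (a) holds because $U$, $\bar U$ and $U_v$ are convex cones. If $v'\in V$ and $v-\varepsilon v'\in V$, then
$$d(u,v)\ge\varepsilon d(u,v')+d(u,v-\varepsilon v'),$$
so $U_v\subset U_{v'}$. This gives (b). Taking $v=0$ in this inclusion and using (2) gives (c). The other side is symmetric.

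**The possible tables.** In a direct sum of linear families with common parameters $(u,v)$, each of the sets $U,\bar U,V,\bar V,U_v,V_u$ is the intersection of the corresponding sets of the summands. Call a family *compatible* with $\tau$ if these sets contain $S^0,S^1,T^0,T^1,S_v,T_u$, respectively. It suffices to find, for each of the finitely many exclusions required by $\tau$, a compatible family that achieves it.

We use two blocks, in which $s(u)$ and $r_1(v),\dots,r_q(v)$ are linear functionals and $q\ge1$.

*Block I.* Minimize 0 subject to $x=s(u)$, $x\ge0$. Here $U=\bar U=U_v=\{s\ge0\}$ and $V=\bar V=V_u=\mathbb R^n$. With $s=0$, this block also covers the case in which no exclusion is required.

*Block II.* This is a variant of the usual second-order cone example of weak inconsistency. Write $a=a_1+\dots+a_q$. Minimize $\sum_i r_i(v)a_i$ subject to $\xi=0$ and $w+t=s(u)$, over the closed convex cone
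$$\xi,t,z,a_1,\dots,a_q\ge0,\qquad w^2\le\xi a,\qquad a^2\le\xi z.$$

The equation $\xi=0$ forces $w=a=0$. Thus $U=\{s\ge0\}$, and $p(u,v)=0$ for $u\in U$ and every $v$. Hence $V_u=\bar V=\mathbb R^n$.

If $\xi=0$ is replaced by $\xi=\varepsilon>0$, the program is always consistent, so $\bar U=\mathbb R^m$. Put $\rho(v)=\min_ir_i(v)$. The perturbed value is $-\infty$ if $\rho(v)<0$, and is $\rho(v)\min(s(u),0)^2/\varepsilon$ otherwise. Therefore $V=\{\rho\ge0\}$. Taking lower limits over perturbations, as (F1) permits, gives
$$U_v=\mathbb R^m\ \text{ if }\rho(v)=0,\qquad U_v=\{s\ge0\}\ \text{ if }\rho(v)>0.$$

There are three kinds of primal exclusion. In each, the functional $s$ exists by rule (a) and the Farkas lemma.

1. To exclude $u\in S\setminus S^1$ from $\bar U$, use Block I with $s\ge0$ on $S^1$ and $s(u)<0$.

2. To exclude $u\in S^1\setminus S^0$ from $U$, use Block II with $q=1$, $r_1=0$, $s\ge0$ on $S^0$ and $s(u)<0$.

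3. To exclude $u\in S^1\setminus S_v$ from $U_v$, where $v\in T^0$, choose $s\ge0$ on $S_v$ with $s(u)<0$. Let $W$ consist of those $v'\in T^0\cup\{0\}$ for which $v'-\varepsilon v\notin\operatorname{cone}T^0$ for every $\varepsilon>0$. Rule (c) gives $0\in W$.

   For $v'\in W$, the vector $-v$ is outside the polyhedral cone $\operatorname{cone}T^0+\mathbb Rv'$. So there is a functional $r_{v'}\ge0$ on $T^0$ with $r_{v'}(v')=0$ and $r_{v'}(v)>0$.

   Use Block II with these functionals. Then $T^0\subset V$, and $\rho(v)>0$ gives $u\notin U_v$. If $v'\in T^0\cap W$, then $U_{v'}=\mathbb R^m$. If $v'\in T^0\setminus W$, rule (b) gives $S_{v'}\subset S_v\subset\{s\ge0\}\subset U_{v'}$. Hence the block is compatible.

For the dual exclusions we dualize the blocks. In each block $A$ is onto, so $b(u)=Ax_0(u)$ with $x_0$ linear. Let $\Pi$ be the orthogonal projector onto $\ker A$. In the slack variable $\zeta=c(v)-A^Ty$, the dual program becomes
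$$\text{minimize }\langle x_0(u),\zeta\rangle\quad\text{subject to}\quad\Pi\zeta=\Pi c(v),\quad\zeta\in K^*,$$
up to sign and the additive term $\langle c(v),x_0(u)\rangle$. This is a linear family with the two sides interchanged. The same three constructions therefore supply the dual exclusions, and the direct sum of all the blocks realizes $\tau$. QED.

## References

[1] Ben-Israel, A., A. Charnes, and K. O. Kortanek, "Duality and asymptotic solvability over cones", Bull. Amer. Math. Soc. 75 (1969), 318–324.

[2] Duffin, R. J., "Infinite programs", *Linear Inequalities and Related Systems*, H. W. Kuhn and A. W. Tucker, eds., Princeton University Press, 1956.

[3] Kallina, C. and A. C. Williams, "Linear programming in reflexive spaces", SIAM Rev. 13 (1971), 350–376.

[4] Kortanek, K. O., "Classifying convex extremum problems over linear topologies having separation properties", Department of Mathematics Report 72-22, Carnegie-Mellon University, 1972.

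[5] Liu, M. and G. Pataki, "Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming", arXiv:1507.00290.

[6] Liu, Y., E. K. Ryu, and W. Yin, "A new use of Douglas–Rachford splitting and ADMM for identifying infeasible, unbounded, and pathological conic programs", arXiv:1706.02374.

[7] Pataki, G., "Bad semidefinite programs: they all look the same", arXiv:1112.1436.

[8] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[9] Rockafellar, R. T. and R. J-B Wets, *Variational Analysis*, Springer, 1998.

[10] Rom, W. O., *Classification Theory in Mathematical Programming and Applications*, Ph.D. Thesis, Cornell University, 1970 (as cited in [4]).
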